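# Forcing Randomness at Stationary Nash Points of Continuous Games through Test Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for mixed strategies in continuous games aim at stationary Nash points, where every action in use is a critical point of its owner's expected cost. This is a much weaker target than Nash equilibrium, and the classical games that require elaborate randomization all have pure first-order solutions. In this paper, we ask how much randomness stationarity alone can require. The answer depends on the Euler characteristic: a player on a closed manifold can always be taken pure if it is nonzero, and can be forced to be atomless if it is zero. We give an explicit analytic game on $\mathbb R^2\times\mathbb R^2$ in which no stationary strategy has an atom. We show that the invariant measures of any nonsingular flow are exactly one player's stationary strategies in some smooth two-player game. Hence a Lipschitz generator may need as many noise coordinates as action coordinates. Finally, the worst-case local regret achievable with $k$ atoms is of order exactly $1/k$, already in a fixed dimension.

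## 1 Introduction

Mixed strategies guarantee the existence of equilibria in compact continuous games, but an algorithm must represent them. Dou, Yan, Wang and Deng (2019) represent each one as the image of uniform noise under a neural network. They minimize a *local regret*, whose zeros are the *stationary Nash points* (SNPs). Their motivation is that pure Nash equilibria may not exist. Since their objective detects only first-order conditions, it is natural to ask how much randomness is needed to make it vanish.

The known lower bounds for Nash equilibrium do not answer this question. On compact convex action sets, Brouwer's theorem gives a pure solution of the first-order conditions. In a zero-sum game on closed manifolds, any critical point of the cost is a pure SNP. Moreover, $k$ atoms in $\mathbb R^n$ supply $kn+k-1$ unknowns, while stationarity imposes only $kn$ equations. This count suggests that finitely many atoms should always suffice.

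We show that they do not. Our tool is a family of *test games*, in which the players control auxiliary angles. A pointwise identity pins these angles at every SNP. Their first-order conditions then become additional equations on the remaining coordinates.

With this tool, we construct a periodic analytic game with two coordinates per player whose stationary strategies are all atomless. It can be taken arbitrarily close to a common-interest game. We also realize the invariant measures of any nonsingular flow as the set of stationary strategies of a player. Conversely, a purification theorem shows that such examples need two players whose action spaces have Euler characteristic zero. We find the exact number of atoms needed when there is only one.

Finally, we turn to approximate stationarity. Sampling $k$ actions from an equilibrium gives local regret $O(1/k)$. We prove that no choice of positions and weights improves this rate in the worst case.

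## 2 Background and Problem Description

The supports of Nash equilibria have been studied since the 1950s. Gross (1952) found a rational zero-sum game whose unique solution is the Cantor distribution, and Glicksberg and Gross (1953) built games with prescribed solutions. Separable games have finitely supported equilibria (Stein, Ozdaglar and Parrilo, 2008). Martin and Sandholm (2023) observed that the noise dimension of a generator matters for approximating Nash equilibria, and related this to Sard's theorem.

For approximate equilibria, the sampling method is due to Althöfer (1994) and Lipton, Markakis and Mehta (2003). Support lower bounds for finite games appear in Althöfer's paper and, for correlated equilibria, in Soleymani et al. (2026a). All these lower bounds rely on deviations to distant actions.

Recent work on first-order equilibria treats the query complexity of pure solutions (Bernasconi et al., 2026) and the topology of the set they form (Soleymani et al., 2026b). Ratliff, Burden and Sastry (2016) study pure first-order conditions on manifolds. We know of no earlier smooth game on compact spaces that lacks a finitely supported SNP.

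### 2.1 Continuous Games

There are $N$ players. Player $i$ chooses $x_i\in M_i$ to minimize a smooth cost $f_i(x_1,\dots,x_N)$. Each $M_i$ is either $\mathbb R^{n_i}$ or a closed connected Riemannian manifold of dimension $n_i\ge1$. We write $\mathbb T=\mathbb R/2\pi\mathbb Z$.

A game on flat tori is the same as a *periodic* game on Euclidean spaces. Its costs are bounded and have Lipschitz gradients, so it lies in the setting of Dou et al. Projection to the torus preserves stationarity and sends atoms to atoms. Our lower bounds on tori therefore also hold for strategies on $\mathbb R^{n_i}$.

### 2.2 Stationary Nash Point (SNP) and Local Regret

For a profile $\pi=(\pi_1,\dots,\pi_N)$ of independent mixed strategies, put
$$\Gamma_i(x_i)=\int\nabla_if_i(x_i,x_{-i})\,d\pi_{-i},\qquad R(\pi)=\sum_i\int\|\Gamma_i\|^2\,d\pi_i .$$
The profile is an SNP if $R(\pi)=0$. On compact spaces, this means that each $\Gamma_i$ vanishes on $\operatorname{supp}\pi_i$.

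In the Euclidean case, let $\pi_i$ be the image of the uniform distribution under a generator $g_i:[0,1]^d\to\mathbb R^{n_i}$. The local regret is
$$V=\sum_i\mathbb E_{x\sim\pi}\big[f_i(x)-f_i(x_i-\lambda\Gamma_i(x_i),x_{-i})\big].$$
If all $\nabla f_i$ are $L_f$-Lipschitz and $0<\lambda\le1/L_f$, Theorem 3 of Dou et al. gives
$$\tfrac{\lambda}{2}R\le V\le\tfrac{3\lambda}{2}R. \tag{1}$$
We always take $\lambda$ in this range.

### 2.3 Anchored and Free Players

We call player $i$ **anchored** in either of two cases:

- $M_i=\mathbb R^{n_i}$, and for some $r_i>0$ we have $\langle\nabla_if_i(x),x_i\rangle\ge0$ whenever $\|x_i\|=r_i$.
- $M_i$ is closed and its Euler characteristic $\chi(M_i)$ is nonzero.

We call the player **free** if $M_i$ is closed and $\chi(M_i)=0$. By Hopf's theorem, such a manifold carries a nowhere vanishing smooth vector field. All players of a periodic game are free.

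## 3 (TG) Test Games on Continuous Action Spaces

In this section, we build games that impose prescribed equations on mixed strategies.

Let $X$ be a closed manifold with a smooth vector field $Z$, acting on functions by differentiation. Let $Y$ be a circle with coordinate $y$. Choose smooth functions $A_1,A_2$, $P_1,\dots,P_{m_1}$ and $Q_1,\dots,Q_{m_2}$ on $X\times Y$, subject to
$$ZA_1+\partial_yA_2=0 .$$
The **test kernels** are $G_r=\partial_yP_r$ and $H_s=ZQ_s$.

Fix $\eta>0$ and a smooth odd function $\rho$. The function $\phi(u)=\int_0^u\rho(\sin t)\,dt$ is $2\pi$-periodic. Player 1 chooses $(x,u)\in X\times\mathbb T^{m_1}$ and player 2 chooses $(y,v)\in Y\times\mathbb T^{m_2}$. Their costs are
$$\begin{aligned}
f_1&=A_1+\sum_r\big[\phi(u_r)-G_r\sin u_r\big]+\sum_s\big(\eta Q_s\cos v_s+\partial_yQ_s\big)\sin v_s,\\
f_2&=A_2+\sum_s\big[\phi(v_s)-H_s\sin v_s\big]+\sum_r\big(\eta P_r\cos u_r+ZP_r\big)\sin u_r .
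\end{aligned}\tag{2}$$

Since $Z$ and $\partial_y$ commute, the mixed derivatives cancel in the sum
$$Zf_1+\partial_yf_2=\eta\sum_rG_r\sin u_r\cos u_r+\eta\sum_sH_s\sin v_s\cos v_s .$$
We also have
$$\partial_{u_r}f_1=\rho(\sin u_r)-G_r\cos u_r,\qquad \partial_{v_s}f_2=\rho(\sin v_s)-H_s\cos v_s .$$
Together these give
$$\begin{aligned}
&\frac{Zf_1+\partial_yf_2}{\eta}+\sum_r\sin u_r\,\partial_{u_r}f_1+\sum_s\sin v_s\,\partial_{v_s}f_2\\
&\qquad=\sum_r\sin u_r\,\rho(\sin u_r)+\sum_s\sin v_s\,\rho(\sin v_s).
\end{aligned}\tag{3}$$

On the left, each cost is differentiated in a direction that depends only on its owner's action. So the left side has mean zero at every SNP. Certificates built from vector fields also appear in Ahunbay's (2024) duality for first-order correlated equilibria.

## 4 Theoretical Analysis of Stationary Nash Points

### 4.1 The Stationary Nash Points of a Test Game

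Let $\mu$ and $\nu$ denote the laws of $x$ and $y$. Write
$$\bar G_r(x)=\int G_r(x,y)\,d\nu(y),\qquad \bar H_s(y)=\int H_s(x,y)\,d\mu(x).$$

**Theorem 1.** *Let $\rho(t)=t$. A profile is an SNP of (2) if and only if:*

*(i) $\sin u_r=\sin v_s=0$ almost surely, for all $r,s$;*

*(ii) all $\bar G_r$ and $\int\nabla_xA_1\,d\nu$ vanish on $\operatorname{supp}\mu$;*

*(iii) all $\bar H_s$ and $\int\partial_yA_2\,d\mu$ vanish on $\operatorname{supp}\nu$.*

*Proof.* At an SNP, integrating (3) gives $\mathbb E[\sum_r\sin^2u_r+\sum_s\sin^2v_s]=0$, which is (i). Where all these sines vanish,
$$\nabla_xf_1=\nabla_xA_1,\quad \partial_{u_r}f_1=-G_r\cos u_r,\quad \partial_yf_2=\partial_yA_2,\quad \partial_{v_s}f_2=-H_s\cos v_s,$$
and the cosines equal $\pm1$. Given (i), stationarity is therefore equivalent to (ii) and (iii). ∎

Next we need a quantitative version. Fix a smooth odd nondecreasing function $\rho_*$ that equals $0$ on $[0,\frac12]$ and $1$ on $[\frac34,1]$.

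**Theorem 2.** *Let $X$ be a circle, $Z=\partial_x$, $\eta=1$ and $\rho=\rho_*$. If $|G_r|,|H_s|\le3$, then every profile satisfies*
$$\sum_r\int|\bar G_r|\,d\mu+\sum_s\int|\bar H_s|\,d\nu\le6\sqrt{(m_1+m_2+2)\,R}.$$

*Proof.* The $u_r$-component of $\Gamma_1$ is $\gamma_r=\rho_*(\sin u_r)-\bar G_r\cos u_r$. We claim that
$$|\bar G_r|\le2|\gamma_r|+4\sin u_r\,\rho_*(\sin u_r).$$
If $|\sin u_r|\ge\frac34$, the right side is at least $3$. Otherwise $|\cos u_r|\ge\frac12$, and the claim follows from $|\rho_*(t)|\le2t\rho_*(t)$. The same argument applies to $\bar H_s$.

Put $I=\sum_i\int\|\Gamma_i\|_1\,d\pi_i$. The mean of the left side of (3) is at most $I$. Integrating and summing the claims thus bounds the quantity in the theorem by $2I+4I$. Finally, $I\le\sqrt{(m_1+m_2+2)R}$ by Cauchy–Schwarz. ∎

### 4.2 Purification Analysis

We now show what can be achieved in every game. Without free players, the next statement is the classical consequence of the Brouwer and Poincaré–Hopf theorems.

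**Theorem 3.** *Suppose each player is anchored or free. Then there is an SNP in which all anchored players are pure. If exactly one player is free and the others have total dimension $D$, the free player can in addition be given at most $D+1$ atoms.*

*Proof.* We use the following form of the Lefschetz theorem (Granas and Dugundji, 2003). On a compact metric absolute neighborhood retract (ANR) with nonzero Euler characteristic, every self-map homotopic to the identity has a fixed point.

Fix $\tau>0$. We assign a space and an update to each player.

- An anchored Euclidean player has the ball of radius $r_i$. The update sends $z_i$ to the projection of $z_i-\Gamma_i(z_i)$ onto the ball.
- An anchored player on a closed manifold has $M_i$. The update is $\exp_{z_i}(-t\Gamma_i(z_i))$, with $t>0$ so small that this step is always shorter than the injectivity radius.
- A free player has the probability measures on $M_i$, with the weak topology. The update is the measure with density proportional to $e^{-F_i/\tau}$, where $F_i=\int f_i\,d\pi_{-i}$.

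The convex factors are compact metrizable absolute retracts by Dugundji's theorem. So the product is a compact metric ANR with nonzero Euler characteristic. The joint update is continuous and homotopic to the identity, and hence has a fixed point.

At that point, $\Gamma_i(z_i)=0$ for every anchored player. The only case to check is the boundary of a ball. There $\Gamma_i(z_i)=-cz_i$ with $c\ge0$, and anchoring forces $c=0$.

Let $\tau\to0$ along a sequence for which the fixed points converge. The functions $F_i$ and $\Gamma_i$ converge uniformly on the compact sets involved, so the anchored players remain stationary. For a free player with limiting cost $F_i$, the mass of each open set $\{F_i>\min F_i+\delta\}$, $\delta>0$, tends to zero. The limit strategy is thus supported on minimizers of $F_i$, and the limit profile is an SNP.

Suppose only player 1 is free. Then $0\in\mathbb R^D$ is the $\pi_1$-average of the continuous map $x_1\mapsto(\nabla_if_i(x_1,z))_{i\ne1}$. By Carathéodory's theorem, it is a convex combination of the values at $D+1$ points of $\operatorname{supp}\pi_1$. Replacing $\pi_1$ by this combination preserves stationarity. ∎

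To show that $D+1$ is exact, we use functions that increase along a flow except on disjoint sets. Throughout, $w_1,w_2,\dots$ are nonzero, nonnegative smooth functions on $\mathbb T$ with pairwise disjoint supports.

**Lemma 1.** *Let $Z$ be a nowhere vanishing smooth vector field on a closed manifold $M$. There are smooth functions $\psi_j,\theta_j$ ($j\ge1$) such that the $\psi_j$ have pairwise disjoint supports, and*
$$Z\theta_j>0\quad\text{outside}\quad U_j=\{Z\psi_j\ne0\}.$$

*Proof.* Let $n=\dim M$, and let $\Phi_t$ be the flow of $Z$. Near each point there are coordinates with $Z=\partial_{x_1}$. Cutting off the monomials $x_1,\dots,x_1^{n+1}$ in finitely many such charts gives a finite-dimensional space $E\subset C^\infty(M)$ on which
$$\psi\mapsto(Z\psi,\dots,Z^{n+1}\psi)(x)$$
is onto $\mathbb R^{n+1}$ for every $x$. The pairs $(\psi,x)$ where this vector vanishes form a manifold of dimension $\dim E-1$. Its projection to $E$ therefore misses some $\psi$.

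This $\psi$ is nonconstant on every segment $\Phi_{[0,1]}(x)$. By compactness, we may scale it so that its oscillation on every such segment exceeds $2\pi$. The functions $\psi_j=w_j\circ\psi$ then have disjoint supports, and each is nonconstant on every such segment. Define
$$\theta_j(x)=\int_0^1(1-t)\,(Z\psi_j)^2(\Phi_tx)\,dt .$$
Integration by parts gives
$$Z\theta_j(x)=-(Z\psi_j)^2(x)+\int_0^1(Z\psi_j)^2(\Phi_tx)\,dt,$$
which is positive outside $U_j$. ∎

**Theorem 4.** *Let player 1 be free on any given $M$, and let the other players have Euclidean action spaces of total dimension $D\ge1$. There is a game in which those players are anchored and $|\operatorname{supp}\pi_1|\ge D+1$ at every SNP.*

*Proof.* Apply Lemma 1 to a nowhere vanishing field on $M$. Let $e_1,\dots,e_{D+1}$ be the vertices of a simplex in $\mathbb R^D$, with barycentric coordinates $t_j(z)$. Choose a smooth map $e:M\to\mathbb R^D$ equal to $e_j$ on $\operatorname{supp}\psi_j$ for $j\le D+1$. Choose a bounded smooth function $\kappa$ that is positive on $(-\infty,1/D)$ and zero elsewhere. With $z$ the joint action of the other players, set
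$$f_1(x,z)=\sum_{j=1}^{D+1}\kappa(t_j(z))\,\theta_j(x),\qquad f_i(x,z)=\tfrac12\|z-e(x)\|^2\quad(i\ne1).$$

The other players are anchored. At an SNP they are pure, with $z=\int e\,d\pi_1$. The set $J=\{j:t_j(z)<1/D\}$ is nonempty because $\sum_jt_j(z)=1$.

Outside $\bigcup_{j\in J}U_j$ we have $Zf_1(\cdot,z)>0$, so $\pi_1$ is concentrated on this union. It follows that $\pi_1(U_j)=t_j(z)<1/D$ for $j\in J$. These masses sum to one, so more than $D$ of them are positive. ∎

For approximate stationarity, the standard sampling argument gives the following bound.

**Theorem 5.** *In a periodic game with all $\|\nabla_if_i\|\le1$, some profile with at most $k$ atoms per player has $R\le N(N-1)/k$.*

*Proof.* Take an SNP from Theorem 3, and replace each strategy by the empirical measure of $k$ independent samples. Condition on one sample $x_i$. The new $\Gamma_i(x_i)$ is an average of centered vectors of norm at most one, indexed by $[k]^{N-1}$. Two of them are independent unless their indices agree in some position. This happens for at most a fraction $(N-1)/k$ of the pairs. Hence $\mathbb ER\le N(N-1)/k$. ∎

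## 5 Examples

We now apply the construction of Section 3 to three families of games with two free players.

### 5.1 Two-player Analytic Game

Define real analytic periodic functions $\alpha,\beta$ by
$$\alpha(t)+i\beta(t)=-\log\big(1-\tfrac12e^{it}\big),$$
using the principal branch. Player 1 chooses $(x,u)\in\mathbb R^2$ and player 2 chooses $(y,v)\in\mathbb R^2$. Put
$$W=\alpha(x-y)-\cos u-\cos v-\beta'(x-y)(\sin u+\sin v),$$
$$f_1=W+\eta\,\beta(x-y)\sin v\cos v,\qquad f_2=W-\eta\,\beta(x-y)\sin u\cos u. \tag{4}$$
For $\eta=0$ the players have a common cost, and any minimizer of $W$ is a pure Nash equilibrium.

**Theorem 6.** *For every $\eta>0$, a profile is an SNP of (4) if and only if $\sin u=\sin v=0$ almost surely and both $x$ and $y$ are uniform modulo $2\pi$. In particular, no strategy at an SNP has an atom.*

*Proof.* Up to terms that do not depend on the player's own action, (4) is the test game with
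$$Z=\partial_x,\quad \rho(t)=t,\quad A_1=A_2=\alpha(x-y),\quad Q_1=-P_1=\beta(x-y).$$
Both test kernels equal $\beta'(x-y)$. Let
$$C(t)=\beta'(t)-i\alpha'(t)=\frac{e^{it}/2}{1-e^{it}/2},$$
so that $C(-t)=\overline{C(t)}$. For a probability measure $\nu$ on $\mathbb T$ and $|z|<1$, let
$$C_\nu(z)=\int\frac{z}{e^{iy}-z}\,d\nu(y)=\sum_{m\ge1}\hat\nu(m)z^m .$$
Then $\int C(x-y)\,d\nu(y)=C_\nu(e^{ix}/2)$. Conditions (ii) and (iii) of Theorem 1 become
$$C_\nu(e^{ix}/2)=0\ \text{ on }\operatorname{supp}\mu,\qquad C_\mu(e^{iy}/2)=0\ \text{ on }\operatorname{supp}\nu. \tag{5}$$

Suppose $\operatorname{supp}\nu$ has $l<\infty$ points. Then $C_\nu(z)/z$ is a nonzero rational function whose numerator has degree at most $l-1$. By (5), $|\operatorname{supp}\mu|\le l-1$. The same argument applied to $\mu$ gives $l\le|\operatorname{supp}\mu|-1$, a contradiction.

By symmetry, both supports are infinite. So $C_\mu$ and $C_\nu$ each have infinitely many zeros on $|z|=\frac12$, and both vanish identically. Hence $\mu$ and $\nu$ are uniform. Conversely, uniform measures satisfy (5). ∎

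### 5.2 General Flow Game

The circle rotation in the last example can be replaced by any flow without fixed points. Encoding countably many moment conditions in one series goes back to Glicksberg and Gross (1953). Here we arrange that passing each test forces the opponent to run the next one.

**Theorem 7.** *Let $Z$ be a nowhere vanishing smooth vector field on a closed manifold $M$. There is a smooth two-player game on $M\times\mathbb T^4$ in which the strategies of player 1 that occur at SNPs are exactly the probability measures invariant under the flow of $Z$.*

*Proof.* A measure $\mu$ is invariant if and only if $\int Zh\,d\mu=0$ for every $h\in C^1(M)$. This follows from $\frac{d}{dt}\int h\circ\Phi_t\,d\mu=\int Z(h\circ\Phi_t)\,d\mu$.

Take $\psi_j,\theta_j,U_j$ from Lemma 1, and a sequence of smooth functions $h_j$ dense in $C^1(M)$. Let $\bar w_j>0$ be the mean of $w_j$, and let $B_j$ be a periodic primitive of $w_j-\bar w_j$. Define
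$$\Xi=\sum_j\epsilon_j\psi_j(x)B_j(y),\qquad A_1=\partial_y\Xi,\qquad A_2=-Z\Xi,$$
$$Q_1=\theta_1(x),\qquad Q_2=\sum_j\epsilon_jw_j(y)\theta_{j+1}(x),\qquad Q_3=\sum_j\epsilon_jw_j(y)h_j(x).$$
The numbers $\epsilon_j>0$ are chosen so that the series converge in every $C^m$ norm. Consider the test game with $X=M$, $Y=\mathbb T$, $m_1=0$, $m_2=3$, $\eta=1$ and $\rho(t)=t$.

At an SNP, Theorem 1(iii) for $H_1$ gives $\int Z\theta_1\,d\mu=0$. Suppose inductively that $\int Z\theta_j\,d\mu=0$. Since $Z\theta_j>0$ outside $U_j$, there is a point $x\in U_j\cap\operatorname{supp}\mu$. The $\psi_j$ have disjoint supports, so Theorem 1(ii) gives
$$0=\int ZA_1(x,y)\,d\nu(y)=\epsilon_j\,Z\psi_j(x)\Big(\int w_j\,d\nu-\bar w_j\Big).$$
Thus $\int w_j\,d\nu>0$, and some $y\in\operatorname{supp}\nu$ has $w_j(y)>0$. At this $y$, Theorem 1(iii) for $H_2$ and $H_3$ gives
$$\int Z\theta_{j+1}\,d\mu=0,\qquad\int Zh_j\,d\mu=0 .$$
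By induction, these hold for every $j$. By density, $\mu$ is invariant.

Conversely, let $\mu$ be invariant, let $\nu$ be uniform, and set $v=0$. Every $Z$-derivative has $\mu$-mean zero, and every $y$-derivative has $\nu$-mean zero. So all conditions of Theorem 1 hold. ∎

**Corollary 1.**

*(a) A player on a closed connected manifold $M$ can be forced to be atomless at every SNP, against opponents on closed manifolds, if and only if $\chi(M)=0$.*

*(b) For every $n$, there is a smooth periodic game on $\mathbb R^n\times\mathbb R^4$ in which player 1 is uniform on $\mathbb T^n$ at every SNP. In this game, for every $d<n$ and $\Lambda<\infty$, the infimum of $V$ over $\Lambda$-Lipschitz generators $g_1:[0,1]^d\to\mathbb R^n$ and all strategies of player 2 is positive.*

*Proof.* (a) Theorem 3 gives necessity. For sufficiency, apply Theorem 7 to a nowhere vanishing field. An invariant measure has no atom, because all points of an orbit have equal mass and every orbit is infinite.

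(b) Take a constant field $Z$ on $\mathbb T^n$ with rationally independent coordinates. Invariance forces all nontrivial Fourier coefficients to vanish, so the only invariant measure is uniform.

When $d<n$, a Lipschitz image of $[0,1]^d$ has Lebesgue measure zero. So $R>0$ on all the profiles in question. Their projections to the tori form a weakly compact set by Arzelà–Ascoli, and $R$ is weakly continuous. Now apply (1). ∎

### 5.3 Random Games

Finally, we show that Theorem 5 has the right order. The test kernels come from the next lemma. Its proof uses a standard net argument and the block decomposition of Candès, Romberg and Tao (2006). It also uses Ball's theorem (1986) that every hyperplane section of a cube of side one has volume at most $\sqrt2$.

**Lemma 2.** *There is an absolute integer $C_0$ with the following property. For $k\ge1$ and $K=2C_0k$, there are vectors $\xi_{b,r}\in[-2,2]^K$ ($b\in[K]$, $r\in[45]$), each with coordinate sum zero, such that the functions $\ell_b(p)=\sum_r|\langle\xi_{b,r},p\rangle|$ satisfy*
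$$\sum_bq_b\,\ell_b(p)+\sum_bp_b\,\ell_b(q)\ge K^{-1/2}$$
*for all probability vectors $p,q$ with at most $2k$ nonzero entries each.*

*Proof.* Draw independent vectors $\zeta_{b,r}$ uniformly from $[-1,1]^K$, each conditioned on its coordinate sum being at most $\sqrt K$ in absolute value. By Chebyshev's inequality, this event has probability at least $\frac23$. Obtain $\xi_{b,r}$ by subtracting the coordinate mean. This changes the inner product with a probability vector by at most $K^{-1/2}$. For $S\subset[K]$, define the seminorm
$$N_S(a)=\frac1{45|S|}\sum_{b\in S}\sum_r|\langle\zeta_{b,r},a\rangle| .$$

*Step 1: bounds on sparse vectors.* We claim that, with positive probability,
$$\omega^{1/8}\|a\|\le N_S(a)\le\omega^{-1/8}\|a\|,\qquad \omega=j/K, \tag{6}$$
for all $1\le j\le2k$, all $|S|=j$, and all $a$ with at most $2j$ nonzero entries. Note that $\omega\le1/C_0$.

Fix a unit vector $a$, and let $L=|\langle\zeta_{b,r},a\rangle|$. Hoeffding's lemma gives $\mathbb Ee^{L}\le\frac32\cdot2e^{1/2}<5$. Ball's theorem gives $\Pr(L\le t)\le\frac32\sqrt2\,t\le3t$, and hence $\mathbb Ee^{-L/t}\le3t$. By Markov's inequality and independence,
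$$\Pr(N_S(a)>t)\le(5e^{-t})^{45j},\qquad\Pr(N_S(a)<t)\le(3et)^{45j}.$$
For large $C_0$, the bounds $2\omega^{1/8}\le N_S(a)\le\frac12\omega^{-1/8}$ therefore fail with probability at most $2(\omega^{1/9})^{45j}=2\omega^{5j}$.

Take an $\omega^{1/4}$-net of the unit sphere in each coordinate subspace of dimension $2j$. For large $C_0$, the number of pairs consisting of a set $S$ and a net point is at most
$$\binom Kj\binom K{2j}\big(3\omega^{-1/4}\big)^{2j}\le\big(9e^3\omega^{-7/2}\big)^j\le\omega^{-4j}.$$
The total failure probability is at most $\sum_{j\ge1}2C_0^{-j}<1$.

Fix an outcome with no failure. On each of these spheres, the maximum of $N_S$ is at most $\frac12\omega^{-1/8}/(1-\omega^{1/4})\le\omega^{-1/8}$. The minimum is then at least $2\omega^{1/8}-\omega^{1/4}\omega^{-1/8}=\omega^{1/8}$. This proves (6).

*Step 2: choice of scale.* Let $\tau_j(p)$ be the mass of $p$ outside its $j$ largest entries, and let $\delta_j=\frac14(j/K)^{1/4}$. Take the least $j\ge1$ with $\tau_j(p),\tau_j(q)\le\delta_j$. Then $j\le2k$. Put $\delta=\delta_j/2$ and $\omega=j/K$.

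After exchanging $p$ and $q$ if necessary, $\tau_{j-1}(q)\ge\delta$. For $j=1$ this holds because $\tau_0=1$. For $j\ge2$ it follows from minimality and $\delta_{j-1}\ge\delta$.

The truncated weights $\min(q_b,\delta/j)$ have sum at least $\delta$. Indeed, either the $j$ largest entries all reach $\delta/j$, or no entry counted in $\tau_{j-1}(q)$ is truncated. Let $S$ index the $j$ smallest values of $\ell_b(p)$. Then
$$\sum_bq_b\,\ell_b(p)\ge\frac\delta j\sum_{b\in S}\ell_b(p)\ge45\,\delta\big(N_S(p)-K^{-1/2}\big). \tag{7}$$

*Step 3: a lower bound on $N_S(p)$.* Split $p=p^0+p^1+\cdots$ into blocks of $j$ entries, in decreasing order of size. Then
$$\|p^0+p^1\|\ge\frac{1-\delta_j}{\sqrt j}\ge\frac3{4\sqrt j},\qquad
\sum_{l\ge2}\|p^l\|\le\sum_{l\ge1}\frac{\|p^l\|_1}{\sqrt j}\le\frac{\omega^{1/4}}{4\sqrt j}.$$
By (6) and the triangle inequality,
$$N_S(p)\ge\tfrac12\omega^{1/8}j^{-1/2}=\tfrac12\omega^{-3/8}K^{-1/2}.$$
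Since $\delta=\omega^{1/4}/8$, the right side of (7) is at least $45(\omega^{-1/8}/16-1)K^{-1/2}$. This exceeds $K^{-1/2}$ once $C_0\ge32^8$. ∎

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For every $k$, there is a smooth periodic two-player game on $\mathbb R^{91}\times\mathbb R^{91}$, with $\|\nabla_if_i\|\le1$ and $L_f\le1$, in which every profile supported on at most $k$ points per player has $R\ge c/k$.*

*Proof.* Take $K$ and $\xi_{b,r}$ from Lemma 2. Let $X=Y=\mathbb R/K\mathbb Z$ and $Z=\partial_x$. Let $\sigma_b$, $b\in[K]$, be a partition of unity formed by the integer translates of a fixed smooth nonnegative function supported in $(-1,1)$. For $r\in[45]$ and $e\in\{0,1\}$, set
$$G_{r,e}(x,y)=\sum_{b\equiv e\ (\mathrm{mod}\ 2)}\ \sum_{b'}\sigma_b(x)\,\sigma_{b'}(y)\,\xi_{b,r}(b'),\qquad H_{r,e}(x,y)=G_{r,e}(y,x).$$
These kernels are bounded by $2$. Each $\xi_{b,r}$ has coordinate sum zero, so
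$$P_{r,e}=\int_0^yG_{r,e}(x,t)\,dt,\qquad Q_{r,e}=\int_0^xH_{r,e}(t,y)\,dt$$
are periodic. Form the test game with $m_1=m_2=90$, $A_1=A_2=0$, $\eta=1$ and $\rho=\rho_*$.

For a profile supported on at most $k$ points per player, put $p_b=\int\sigma_b\,d\mu$ and $q_b=\int\sigma_b\,d\nu$. These are probability vectors with at most $2k$ nonzero entries. Since $K$ is even, the $\sigma_b$ of equal parity have disjoint supports. Hence
$$\sum_{r,e}\int|\bar G_{r,e}|\,d\mu=\sum_bp_b\,\ell_b(q),\qquad\sum_{r,e}\int|\bar H_{r,e}|\,d\nu=\sum_bq_b\,\ell_b(p).$$
Lemma 2 and Theorem 2 give $R\ge1/(36\cdot182\,K)$.

It remains to normalize. By (2), the gradients $\nabla_if_i$ involve only $\rho_*$, sines, cosines, and the functions $G,H,\partial_xG,\partial_yH$. They are therefore bounded by an absolute constant, and we divide the costs by it. We then replace $f_i$ by $Tf_i(\cdot/T)$ for large $T$. This makes $L_f\le1$ and preserves both the gradient bound and the lower bound on $R$. ∎

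By (1) and Theorems 5 and 8, the worst-case local regret achievable with $k$ atoms is $\Theta(\lambda/k)$ for two-player periodic games with this normalization. The game in Theorem 8 depends on $k$, as do its period and the range of its costs. We have not optimized the dimension $91$.

Table 1 collects the results. Its last row is proved for the action spaces used above, and not for every pair of free players. In particular, we leave open whether every smooth game on two circles has a finitely supported SNP.

| Free players (all others anchored) | Randomness an SNP can require | Theorems |
|---|---|---|
| None | None | 3 |
| One | Exactly $D+1$ atoms | 3, 4 |
| Two | Atomless strategies, and full noise dimension for a Lipschitz generator | 6, 7 |

*Table 1: Summary of results on exact stationarity.*
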